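# Sharp Thresholds for Density-Dependent Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In density-dependent group testing, a pool tests positive with a probability $f(\rho)$ determined by its fraction $\rho$ of defectives. Morjaria, Bulusu, Gandikota and Jaggi bounded the number of non-adaptive tests needed to find about $k=n^\theta$ defectives among $n$ items. Their bounds differ by a logarithmic factor when $f(0)=0$, by a constant factor when $f(0)>0$, and by a polynomial factor in a two-exponent extension. We close these gaps and determine the exact leading constant, for every $\theta\in(0,1)$ and for a class containing all increasing test functions in their power-series family. Below our threshold, every non-adaptive scheme fails with probability tending to one. Above it, a polynomial-time scheme succeeds with probability tending to one.

## 1 INTRODUCTION

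Group testing, which goes back to Dorfman (1943), seeks a small set $\mathcal K$ of defectives among $n$ items by testing pools. We consider exact recovery from non-adaptive tests when there are about $k=n^\theta$ defectives.

For noiseless tests, Coja-Oghlan et al. (2021) found the optimal number of tests, including its leading constant. Exact constants are also known for noisy tests (Chen and Scarlett, 2024; Coja-Oghlan et al., 2024) and threshold tests (van der Hofstad et al., 2026; Coja-Oghlan et al., 2026; Tran et al., 2026). Outside the range where a capacity bound is tight, the matching lower bounds in those papers restrict the design. In all these models, the response of a pool does not depend on how many non-defectives it contains.

Dilution makes large pools less reliable. Size-dependent noise has been studied in search problems (Kaspi et al., 2016). Morjaria et al. (2025), building on the general test functions of Cheng et al. (2023), introduced the model considered here: a pool of $g$ items containing $\ell$ defectives is positive with probability $f(\ell/g)$. For $f(\rho)=a\rho^\alpha$ with $\alpha<1$, they show that $\Omega(k(n/k)^\alpha)$ tests are necessary and $O(k(n/k)^\alpha\log n)$ suffice. They extend this to power series in $\rho^\alpha$, and find the correct order when $f(0)>0$. They also treat responses $a_0+a_1\ell^\alpha/g^\beta$, where their lower bound is governed by $\alpha$ and their upper bound by $\beta$. We know of no later improvement of these bounds.

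**Our Contributions:** Theorems 1 and 2 give a sharp threshold $T^*$ in each of these settings. The lower bounds hold for all non-adaptive designs, and the upper bounds are algorithmic.

For example, let $f(\rho)=a\rho^\alpha$.

- If $\alpha<1$, then $T^*$ is a constant, given in (1), times $k(n/k)^\alpha\ln n$. For $\theta\ge0.62$,
$$T^*=\frac1a\Big(\frac e{1-\alpha}\Big)^{1-\alpha}k\Big(\frac nk\Big)^\alpha\ln k .$$
- If $\alpha\ge1$ and $a<1$, then $T^*=n\ln k/\ln\frac1{1-a}$.
- If $\alpha\ge1$ and $a=1$, then $T^*=n$.

In the two-exponent model, the order of $T^*$ is governed by $\beta$. Finally, Theorem 3 supplies the missing logarithm for $\alpha<1$ assuming only that $f(\rho)=O(\rho^\alpha)$.

## 2 MODEL DESIGN

### 2.1 MODEL DEFINITIONS

**Definition 1 (Defective Set).** Fix $\theta\in(0,1)$, and put $k=n^\theta$ and $p=k/n$. Each item of $[n]$ belongs to $\mathcal K$ independently with probability $p$.

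**Definition 2 (Regular Test Function).** A test function is *regular* if
$$f(\ell,g)=F(\ell^\alpha/g^\beta),\qquad 0<\alpha\le\beta,$$
where $F:[0,1]\to[0,1]$ is nondecreasing, is continuously differentiable near $0$, has $a:=F'(0)>0$, and satisfies $F(x)<1$ for $x<1$. Write $f_0=F(0)$ and $\sigma^2=f_0(1-f_0)$.

The density-dependent case is $\alpha=\beta$. The class $\mathcal A(\alpha)$ of Morjaria et al. consists of the test functions $\sum_i a_i\rho^{i\alpha}$ with $\sum_i|a_i|<\infty$ and $a_1>0$, and their model assumes monotonicity. Such functions are regular, because a nonconstant nondecreasing analytic function is strictly increasing.

**Definition 3 (Non-Adaptive Scheme).** A scheme fixes nonempty pools $P_1,\dots,P_T\subseteq[n]$, possibly at random. Put $g_t=|P_t|$ and $L_t=|P_t\cap\mathcal K|$. Given the pools and $\mathcal K$, the outcomes $Y_t\sim\mathrm{Bern}(f(L_t,g_t))$ are independent. The scheme succeeds if its estimate $\hat{\mathcal K}$ equals $\mathcal K$.

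### 2.2 MODEL OVERVIEW

Both $f$ and $\theta$ are fixed and known, and $n\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

We distinguish two cases, named after the channel that many diluted tests resemble. Below, $L\sim\mathrm{Poi}(\lambda)$ stands for the number of defectives in a pool of size $\lambda/p$.

| | Poisson case ($f_0=0$) | Gaussian case ($f_0>0$) |
|---|---|---|
| $\gamma$ | $\beta$ | $2\beta$ |
| $\kappa_0$ | $a$ | $a^2/\sigma^2$ |
| $\Phi(x)$ | $x\ln x$ | $x^2/2$ |
| $\vartheta$ | $\theta$ | $(1+\sqrt\theta)^2$ |
| $J(\lambda)$ | $\lambda^{1-\gamma}e^{-\lambda}$ | $\frac12\lambda^{1-\gamma}\,\mathbb E[((L+1)^\alpha-L^\alpha)^2]$ |

In both cases put
$$\kappa=\kappa_0p^\gamma,\qquad I(\lambda)=\lambda^{-\gamma}\big(\mathbb E\Phi(L^\alpha)-\Phi(\mathbb EL^\alpha)\big).$$

For $\gamma<1$ define
$$c^*=\inf_\mu\max\left\{\frac{1-\theta}{\int I\,d\mu},\ \frac{\vartheta}{\int J\,d\mu}\right\},\tag{1}$$
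where $\mu$ ranges over finitely supported probability measures on $(0,\infty)$. Two atoms suffice, since on a fixed support this is a linear program with two constraints.

For $s\in(0,1)$, $\ell\ge1$, $u=f(\ell,g)$ and $v=f(\ell-1,g)$, define
$$C_s(\ell,g)=-\ln\big(u^{1-s}v^s+(1-u)^{1-s}(1-v)^s\big),\qquad \chi(s)=\theta+s(1-\theta).$$
For $\gamma\ge1$ put
$$\Gamma=\sup_{g\in\mathbb N,\ 0<s<1}\frac{g\,C_s(1,g)}{\chi(s)}.\tag{2}$$

## 3 ALGORITHM DEFINITIONS

The parameters of both algorithms are chosen in Appendix D.

### 3.1 REPEATED PARTITIONS

**Algorithm 1 (Repeated Partitions + Count Decoding), for $\gamma\ge1$.**

**Encoder:** Fix a pool size $g$. Set aside fewer than $g$ items so that $g$ divides the number remaining. Draw $\Delta$ independent uniform partitions of the remaining items into pools of size $g$, and test every pool. Test each set-aside item alone $\lceil\ln n\rceil$ times.

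**Decoder:** Declare an item defective if it has at least $m_0$ positive tests. For a set-aside item, instead compare its positive fraction with $(F(0)+F(1))/2$.

### 3.2 COUPLED TEST DESIGN

Let $U_t=Y_t$ in the Poisson case and $U_t=ap^\beta(Y_t-f_0)/\sigma^2$ in the Gaussian case.

**Definition 4 (Score).** Given reference sets $R_{t,i}\subseteq[n]\setminus\{i\}$ and weight functions $u_{t,i},v_{t,i}$, the score of item $i$ relative to an estimate $Z$ is
$$S_i(Z)=\sum_{t:\,i\in P_t}\big(u_{t,i}(m_{t,i})U_t-\kappa v_{t,i}(m_{t,i})\big),\qquad m_{t,i}=|P_t\cap R_{t,i}\cap Z|.$$

**Definition 5 (Likelihood Weights).** Let $h_{\lambda,\tau}(m)=\lambda^{-\beta}\mathbb E(m+\mathrm{Poi}(\tau\lambda))^\alpha$. With $x=h_{\lambda,\tau}(m+1)$ and $y=h_{\lambda,\tau}(m)$, the *$(\lambda,\tau)$-weights* are
$$(u(m),v(m))=\begin{cases}(\ln(x/y),\ x-y)&\text{Poisson case},\ 0<\tau\le1,\\ (x-y,\ (x^2-y^2)/2)&\text{Gaussian case},\ 0\le\tau\le1.\end{cases}$$

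**Algorithm 2 (Coupled Design + Score Decoding), for $\gamma<1$.** The parameters $\mu,c,c_0,w,B,\delta$ do not depend on $n$.

**Encoder:** Split $[n]$ evenly into blocks $V_1,\dots,V_B$, and define windows $W_j=V_{j-w+1}\cup\dots\cup V_j$ with indices modulo $B$. For each $j$ and each atom $\lambda$ of $\mu$, test $\lceil c\mu(\lambda)k\ln n/(B\kappa)\rceil$ uniform subsets of $W_j$ of size $\lceil\lambda/p\rceil$. Add $\lceil c_0wk\ln n/(B\kappa)\rceil$ *seed* tests, drawn in the same way from $W_w$ with $\lambda=1$. All pools are independent.

**Decoder, Phase 1:** Start with $Z=\emptyset$. For $b=1,\dots,B$, add to $Z$ the items $i\in V_b$ with $S_i(Z)>(1-\theta+2\delta)\ln n$.

- For $b\le w$, the score uses only seed tests, with empty reference sets and $(1,1)$-weights.
- For $b>w$, it uses only non-seed tests. A test with parameter $\lambda$ drawn from $W_{b+r-1}$, where $1\le r\le w$, has reference set $V_{b+r-w}\cup\dots\cup V_{b-1}$ and $(\lambda,r/w)$-weights.

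**Decoder, Phase 2:** Use the non-seed tests with reference sets $[n]\setminus\{i\}$. Repeat the update $Z\leftarrow\{i:S_i(Z)>\zeta\ln n\}$ for $\lceil\log_2n\rceil$ rounds, and output $Z$.

- In the Poisson case, $u(m)=\mathbf 1\{m=0\}$, $v=0$ and $\zeta=2\delta$.
- In the Gaussian case, use $(\lambda,0)$-weights and $\zeta=1-\theta$.

## 4 OVERVIEW OF TECHNIQUES

| Regime | Earlier lower order | Earlier upper order | Sharp threshold |
|---|---|---|---|
| $f_0=0,\ \beta<1$ | $k(n/k)^\alpha$ | $k(n/k)^\beta\ln n$ | $(c^*/a)\,k(n/k)^\beta\ln n$ |
| $f_0>0,\ \beta<\frac12$ | $k(n/k)^{2\alpha}\ln n$ | $k(n/k)^{2\beta}\ln n$ | $(c^*\sigma^2/a^2)\,k(n/k)^{2\beta}\ln n$ |
| $f_0=0,\ \beta\ge1$ | $k(n/k)^{\min(\alpha,1)}$ | $n\ln n$ | $n\ln n/\Gamma$, or $n$ if $F(1)=1$ |
| $f_0>0,\ \beta\ge\frac12$ | $k(n/k)^{\min(2\alpha,1)}\ln n$ | $n\ln n$ | $n\ln n/\Gamma$ |

Table 1: Comparison with Theorems 1–4, 7 and 8 of Morjaria et al. (2025), for $\alpha>0$.

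▶ **Lower bounds:** There are two obstructions.

- The outcomes may carry less than $k\ln(n/k)$ nats. We prove this part by the standard change of output measure, used for group testing by Scarlett and Cevher (2016).
- Many defectives may be hard to detect even when all other labels are known. We estimate the error for one item by tilting (Shannon et al., 1967), and then show that a sum of truncated posterior odds concentrates. Related arguments with revealed labels appear in Hintze et al. (2025). The constant $(1+\sqrt\theta)^2$ is familiar from Gaussian variable selection (Butucea et al., 2018).

Like Coja-Oghlan et al. (2021), we first set aside items of high degree. The Poisson case has a further difficulty: $J$ counts only tests with exactly one defective, although tests with several defectives are also informative. Lemma 3 and Section C.4 show that they cannot lower the threshold.

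▶ **Upper bounds:** The architecture of seed, spatial coupling and iterative correction is due to Coja-Oghlan et al. (2021, 2024, 2026). In our model an item joins polynomially many tests, each carrying very little information. We therefore control the reuse of outcomes by an exponential moment bound taken jointly over pools and noise (Lemma 7).

## 5 MAIN RESULTS

### 5.1 REGULAR TEST FUNCTIONS

**Theorem 1.** *Let $f$ be regular with $\gamma<1$. Then $0<c^*<\infty$. Put $T^*=c^*k\ln n/\kappa$ and fix $\varepsilon\in(0,1)$.*

1a **Lower bound:** *Every non-adaptive scheme with $T\le(1-\varepsilon)T^*$ succeeds with probability $o(1)$.*

1b **Upper bound:** *With suitable parameters, Algorithm 2 has $T\le(1+\varepsilon)T^*$ and succeeds w.h.p. Its decoder uses $O((n/k)T\ln n)$ arithmetic operations and weight evaluations.*

**Corollary 1.** *If $f_0=0$, $\beta<1$ and $\theta\ge0.62$, then $c^*=\theta\,(e/(1-\beta))^{1-\beta}$.*

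**Theorem 2.** *Let $f$ be regular with $\gamma\ge1$. If $F(0)=0$ and $F(1)=1$, put $T^*=n$. Otherwise $0<\Gamma<\infty$, and we put $T^*=n\ln n/\Gamma$. Fix $\varepsilon\in(0,1)$.*

2a **Lower bound:** *Every non-adaptive scheme with $T\le(1-\varepsilon)T^*$ succeeds with probability $o(1)$.*

2b **Upper bound:** *Some non-adaptive scheme with $T\le(1+\varepsilon)T^*$ succeeds w.h.p. and decodes in $O(T)$ operations.*

### 5.2 GENERAL TEST FUNCTIONS

**Theorem 3.** *Let $f(\rho)\le M\rho^\alpha$ on $[0,1]$, where $0<\alpha<1$. Every non-adaptive scheme with error probability at most $\varepsilon$ has*
$$T\ge\frac{1-\varepsilon-o(1)}{2+\frac{\alpha}{1-\alpha}M^{1/\alpha}}\;k\Big(\frac nk\Big)^\alpha\ln\frac nk .$$

For $\alpha<1$, this matches the order of the upper bound for sandwiched functions in Theorem 5b of Morjaria et al. (2025).

## References

Butucea, C., Ndaoud, M., Stepanova, N., and Tsybakov, A. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46.

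Chafaï, D. (2006). Binomial-Poisson entropic inequalities and the M/M/∞ queue. *ESAIM: Probability and Statistics*, 10.

Chen, J. and Scarlett, J. (2024). Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884.

Cheng, X., Jaggi, S., and Zhou, Q. (2023). Generalized group testing. *IEEE Transactions on Information Theory*, 69(3).

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. (2021). Optimal group testing. *Combinatorics, Probability and Computing*, 30. arXiv:1911.02287.

Coja-Oghlan, A., Hahn-Klimroth, M., Hintze, L., Kaaser, D., Krieg, L., Rolvien, M., and Scheftelowitsch, O. (2024). Noisy group testing via spatial coupling. arXiv:2402.02895.

Coja-Oghlan, A., van der Hofstad, R., Krieg, L., Müller, N., Riddlesden, C., and Scheftelowitsch, O. (2026). Algorithms for threshold group testing. arXiv:2606.27127.

Dorfman, R. (1943). The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14(4).

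Hintze, L., Krieg, L., Scheftelowitsch, O., and Zhu, H. (2025). Noisy linear group testing: exact thresholds and efficient algorithms. COLT. arXiv:2411.03839.

van der Hofstad, R., Müller, N., and Riddlesden, C. (2026). An information-theoretic analysis of threshold group testing. arXiv:2606.11353.

Kaspi, Y., Shayevitz, O., and Javidi, T. (2016). Searching with measurement dependent noise. arXiv:1611.08959.

Morjaria, R., Bulusu, S., Gandikota, V., and Jaggi, S. (2025). Density-dependent group testing. AISTATS, PMLR 258.

Scarlett, J. and Cevher, V. (2016). Converse bounds for noisy group testing with arbitrary measurement matrices. arXiv:1602.00875.

Shannon, C., Gallager, R., and Berlekamp, E. (1967). Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 10.

Tran, T.-K., McMorrow, D., and Scarlett, J. (2026). Group testing with selectable thresholds. arXiv:2607.14448.

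Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 118.

## A APPENDIX TABLE OF CONTENTS

- Section B gives estimates for a single test and proves Corollary 1.
- Section C proves Theorems 1a, 2a and 3.
- Section D proves Theorems 1b and 2b.

## B DEFINITIONS AND BASIC ESTIMATES

Let $D(u\|v)$ be the relative entropy of $\mathrm{Bern}(u)$ with respect to $\mathrm{Bern}(v)$, in nats. Define
$$d(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y)=\int_y^x(x-z)\Phi''(z)\,dz.$$
This function is nonnegative and homogeneous of degree $\gamma/\beta$. For a nonnegative random variable $X$ of positive mean, $\mathbb Ed(X,y)$ is minimized at $y=\mathbb EX$, where it equals $\mathbb E\Phi(X)-\Phi(\mathbb EX)$.

**Lemma 1.** *Uniformly as $x,y\to0$ with $y>0$,*
$$D(F(x)\|F(y))=(1+o(1))\kappa_0d(x,y).\tag{3}$$
*Uniformly in $s$ as $\ell/g\to0$,*
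$$C_s(\ell,g)\le(1+o(1))\kappa_0g^{-\gamma}\begin{cases}\frac12s(1-s)(\ell^\alpha-(\ell-1)^\alpha)^2&\text{Gaussian},\\ 1-s&\text{Poisson},\ \ell=1,\\ \frac12s(1-s)\alpha^2\ell^{\alpha-1}&\text{Poisson},\ \ell\ge2,\end{cases}\tag{4}$$
*with asymptotic equality in the first two lines. Moreover, $|\partial_s^2C_s|=O(C_{1/2})$, uniformly over pairs with $\ell/g$ sufficiently small and over all pairs $(1,g)$ with $C_{1/2}<\infty$.*

*Proof.* For (3), substitute $z=F(\xi)$ in $D(u\|v)=\int_v^u\frac{u-z}{z(1-z)}dz$ and use $F'(\xi)\to a$.

If the two Bernoulli laws share only one support point, $C_s$ is affine in $s$. In particular, $v=0$ gives $C_s=-(1-s)\ln(1-u)$, which is the second line of (4).

Now let $0<v\le u<1$, and let $b=\int_v^u\frac{dz}{z(1-z)}$ be the log odds ratio. Then $C_0=C_1=0$ and
$$-\partial_s^2C_s=q_s(1-q_s)b^2,$$
where $q_s\in[v,u]$ is the tilted success probability. In the Gaussian case $b\sim(u-v)/\sigma^2$, which gives the first line. In the Poisson case $b\sim\alpha\ln\frac\ell{\ell-1}$. The third line follows from $q_s\le u$ and $\ln^2\frac\ell{\ell-1}\le\frac1{\ell(\ell-1)}\le\frac1\ell$.

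In the stated ranges $b$ is bounded, and $q_s(1-q_s)$ varies with $s$ by a factor of at most $e^b$. Since $C_{1/2}\ge\frac18\min_s|\partial_s^2C_s|$, the last assertion follows. □

For $\gamma\ge1$, (4) gives $gC_s(1,g)=O(1)$ uniformly over $g\ge2$. Thus $0<\Gamma<\infty$ unless $F(0)=0$ and $F(1)=1$.

For $L\sim\mathrm{Poi}(\lambda)$ we have $\mathbb E[\lambda/(L+1)]\le1$. Jensen's inequality gives
$$\mathbb E\big[(\lambda/(L+1))^z\big]\le1\qquad(0\le z\le1).\tag{5}$$
Suppose $\gamma<1$. Then $(m+1)^\alpha-m^\alpha\le(m+1)^{\alpha-1}$, so (5) bounds the Gaussian $J$ by $1/2$. The Poisson $J$ is also bounded. As $I$ and $J$ are positive, $0<c^*<\infty$.

*Proof of Corollary 1.* Put $\pi_\lambda=1-e^{-\lambda}$. In the Poisson case, Jensen's inequality conditional on $L>0$, together with $\mathbb EL^\alpha\ge\pi_\lambda$, gives
$$I(\lambda)\ge\lambda^{-\beta}\pi_\lambda\ln(1/\pi_\lambda).\tag{6}$$
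The function $J$ is maximal at $\lambda=1-\beta$. There, $\ln(1/\pi_\lambda)\ge e^{-\lambda}$ yields $I/J\ge\pi_\lambda/\lambda\ge1-1/e>(1-\theta)/\theta$. Hence $c^*=\theta/J(1-\beta)$. □

## C ANALYSIS OF LOWER BOUNDS

### C.1 PREREQUISITES

By averaging, we may take the scheme to be deterministic. In Theorems 1a and 2a we have $T=O(n\ln n)$ and $Tp^\gamma=O(k\ln n)$.

Call a test *tiny* if $g_t\le\ln n$, *huge* if $pg_t>\ln^2n$, and *ordinary* otherwise. Put $r_n=2\ln^2n$. Let $\mathcal E$ be the event that $|\mathcal K|\le2k$ and

- $L_t\le g_t/\sqrt{\ln n}$ for every non-tiny test;
- $L_t\le r_n$ for every non-huge test;
- $|L_t-pg_t|\le pg_t(\ln n)^{-1/4}$ for every huge test.

For one test, the first condition fails with probability at most $2^{g_t}p^{g_t/\sqrt{\ln n}}=n^{-\omega(1)}$. Chernoff bounds give the same estimate for the other conditions. So $\mathcal E$ holds w.h.p., and on $\mathcal E$ Lemma 1 applies uniformly to all non-tiny tests.

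**Lemma 2.** *Let $Q_1,Q_0$ be distributions on a finite set with intersecting supports. Put $m(s)=\ln\sum_y(kQ_1(y))^{1-s}(nQ_0(y))^s$, summing over the common support. If $m''\le V$ on $[0,1]$, then*
$$\sum_y\min(kQ_1(y),nQ_0(y))\ge\exp\Big(\min_{[0,1]}m-\sqrt V\Big).$$

*Proof.* Let $s$ be a minimizer, let $Q$ be proportional to the summands of $m(s)$, and put $R=\ln(nQ_0/(kQ_1))$. Under $Q$, the variable $R$ has mean $m'(s)$ and variance $m''(s)$. The sum to be bounded equals $e^{m(s)}\mathbb E_Qe^{-\varphi(R)}$, where $\varphi(x)=\max(sx,-(1-s)x)$.

The function $\varphi$ is 1-Lipschitz. Optimality of $s$ gives $\varphi(m'(s))=0$, also when $s$ is an endpoint. Thus $\mathbb E_Q\varphi(R)\le\sqrt V$, and Jensen's inequality finishes the proof. □

### C.2 WEAK DEFECTIVES

For $j\in\mathcal K$ let $\psi_j(s)=\sum C_s(L_t,g_t)$, summed over the non-huge tests containing $j$. Call $j$ *$\delta$-weak* if it shares no tiny test with another defective and
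$$\psi_j(s)\le(1-\delta)\chi(s)\ln n\qquad\text{for all }s\in(0,1).$$

**Proposition 1.** *Fix $\delta>0$. If w.h.p. at least $\delta k$ defectives are $\delta$-weak, the success probability is $o(1)$.*

*Proof.* Condition on such a set $\mathcal K$ satisfying $\mathcal E$. Factor the likelihood ratio $\Pr(Y\mid\mathcal K\setminus\{j\})/\Pr(Y\mid\mathcal K)$ as $\Lambda_j\Lambda_j'$, where $\Lambda_j'$ collects the huge tests.

*Huge tests.* Let $D_j$ be the relative entropy of their outcomes under $\mathcal K$ with respect to $\mathcal K\setminus\{j\}$. By (3), a huge test containing $j$ contributes $O((L_t/g_t)^\gamma L_t^{-2})$. Hence
$$\sum_{j\in\mathcal K}D_j=O(Tp^\gamma/\ln^2n)=o(k).$$
The probability that $\Lambda_j'<1/2$ is at most twice the corresponding total variation distance, hence at most $\sqrt{2D_j}$ by Pinsker's inequality. By Cauchy–Schwarz these probabilities sum to $o(k)$. So w.h.p. the set $\mathcal S$ of weak defectives with $\Lambda_j'\ge1/2$ has size at least $\delta k/2$. Condition on huge outcomes for which this holds.

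*Other tests.* For $j\in\mathcal S$ put $\xi_j=\min(1,\Lambda_j/p)$. Let $Q_1,Q_0$ be the laws of the non-huge outcomes involving $j$, under $\mathcal K$ and $\mathcal K\setminus\{j\}$ respectively. In Lemma 2,
$$m(s)=\chi(s)\ln n-\psi_j(s)\ge\delta\theta\ln n,$$
and Lemma 1 gives $m''=O(\psi_j(1/2))=O(\ln n)$. Therefore
$$\mathbb E\xi_j=\frac1k\sum_y\min(kQ_1(y),nQ_0(y))\ge\frac{n^{\delta\theta-o(1)}}k.$$
So $W=\sum_{j\in\mathcal S}\xi_j$ has mean at least $n^{\delta\theta-o(1)}$.

The outcomes are independent, and each affects at most $r_n$ of the $\xi_j$. In the orthogonal Hoeffding decomposition of $W$, every nonconstant component thus receives contributions from at most $r_n$ summands. Cauchy–Schwarz gives
$$\operatorname{Var}W\le r_n\sum_j\operatorname{Var}\xi_j\le r_n\mathbb EW.$$
By Chebyshev's inequality, $W\ge n^{\delta\theta/2}$ w.h.p.

*Conclusion.* The posterior odds of $\mathcal K\setminus\{j\}$ against $\mathcal K$ are $\frac{1-p}p\Lambda_j\Lambda_j'\ge\xi_j/4$. Hence w.h.p. the true set has posterior probability at most $\eta=4n^{-\delta\theta/2}$. Unconditionally, the probability that a decoder is correct while its output has posterior probability at most $\eta$ is at most $\eta$. □

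### C.3 THEOREM 2 LOWER BOUND

The expected number of defectives sharing a tiny test with another defective is at most $Tp^2\ln^2n=o(k)$. W.h.p. there are $o(k)$ of them, and we disregard them.

Suppose first that $\Gamma<\infty$. On $\mathcal E$, every test containing a remaining defective satisfies
$$g_tC_s(L_t,g_t)\le(1+o(1))\Gamma\chi(s).$$
For $L_t=1$ this is (2). For $L_t\ge2$ and $\gamma>1$, (4) bounds the left side by $O((L_t/g_t)^{\gamma-1})=o(1)$. For $L_t\ge2$ and $\gamma=1$, we have $\alpha\le1$, so (4) gives $C_s(L_t,g_t)\le(1+o(1))C_s(1,g_t)$.

Put $x_j=\sum_{t:j\in P_t}1/g_t$. Then $\psi_j(s)\le(1+o(1))\Gamma\chi(s)x_j$ and $\sum_jx_j=T$. By Markov's inequality, at least $\varepsilon n/2$ items have $x_j\le(1-\varepsilon/2)\ln n/\Gamma$. W.h.p. at least $\varepsilon k/3$ of them are $(\varepsilon/3)$-weak defectives, and Proposition 1 applies.

If instead $F(0)=0$ and $F(1)=1$, then $T\le(1-\varepsilon)n$, so at least $\varepsilon n$ items have $x_j<1$. None of them is tested alone. The same estimates give $g_tC_s(L_t,g_t)=O(1)$ for their tests, and hence $\psi_j=O(1)$. Proposition 1 applies again. □

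### C.4 THEOREM 1 LOWER BOUND

Here $\gamma<1$, so $\alpha<1$.

#### C.4.1 COMPARING POOL SIZES

For $\ell\ge1$ define weights $\omega_\lambda(\ell)$. In the Gaussian case, $\omega_\lambda(\ell)=\frac12(\ell^\alpha-(\ell-1)^\alpha)^2$. In the Poisson case, put $\lambda_0=\ln(2/\alpha^2)$ and
$$\omega_\lambda(1)=1,\qquad\omega_\lambda(\ell)=\frac{\alpha^2}6\ell^{\alpha-1}\mathbf 1\{\lambda>\lambda_0\}\quad(\ell\ge2).$$
In both cases $\omega_\lambda$ is nonincreasing and takes values in $[0,1]$. Let $\tilde J(\lambda)=\lambda^{1-\gamma}\mathbb E\omega_\lambda(1+\mathrm{Poi}(\lambda))$.

**Lemma 3.** *For each $\lambda>0$ there is $\lambda^\circ>0$ with $I(\lambda^\circ)\ge I(\lambda)$ and $J(\lambda^\circ)\ge\tilde J(\lambda)$.*

*Proof.* We have $\tilde J(\lambda)=J(\lambda)$ except in the Poisson case with $\lambda>\lambda_0$. In that case take $\lambda^\circ=1/e<\lambda$. Passing from $\beta=\alpha$ to general $\beta$ multiplies $I,J,\tilde J$ by the nonincreasing function $\lambda^{\alpha-\beta}$. We may therefore assume $\beta=\alpha$.

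Since $\lambda>\ln2$, we have $\max(1,\lambda)e^{-\lambda/2}\le2/e$. Also $e^{-\lambda/2}\le\alpha/\sqrt2$. Using (5),
$$\tilde J(\lambda)\le\max(1,\lambda)e^{-\lambda}+\frac{\alpha^2}6\le\Big(\frac{\sqrt2}e+\frac16\Big)\alpha<0.69\,\alpha<e^{-1/e}e^{\alpha-1}=J(1/e).$$

Next, (6) gives $I(1/e)>0.36\,e^\alpha$. Let $X=\mathrm{Poi}(\lambda)/\lambda$. Since $X^\alpha$ lies between $1$ and $X$,
$$I(\lambda)\le\mathbb Ed(X^\alpha,1)\le\mathbb Ed(X,1)=\mathbb E[X\ln X]\le\ln\mathbb EX^2=\ln(1+1/\lambda).$$
As $\lambda_0\ge2+\ln2-2\alpha$, it follows that
$$e^{-\alpha}I(\lambda)\le\int_0^1\frac{e^{-\alpha}\,dz}{2+\ln2-2\alpha+z}.$$
The integrand is log-convex in $\alpha$, so the integral is largest at $\alpha=0$ or $\alpha=1$. Its values there are less than $0.32$ and $0.33$. Hence $I(\lambda)<I(1/e)$. □

#### C.4.2 HEAVY ITEMS

Let $\deg(j)=\sum g_t^{-\gamma}$, summed over ordinary tests containing $j$. Then
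$$\sum_j\deg(j)\le T(\ln^2n/p)^{1-\gamma}=O(n\ln^3n).$$
Call $j$ *heavy* if $\deg(j)>\ln^4n$ or $j$ lies in a tiny test, and *light* otherwise. Since $T\ln n=o(n)$, the set $\mathcal H$ of heavy items has size $o(n)$.

Call an ordinary test *active* if $P_t'=P_t\setminus\mathcal H$ is nonempty. For an active test, put $\lambda_t=p|P_t'|$ and $L_t'=|P_t'\cap\mathcal K|$. Then
$$p\le\lambda_t\le\ln^2n,\qquad\kappa_0g_t^{-\gamma}\le\kappa\lambda_t^{-\gamma}.\tag{7}$$
In the rest of Section C.4, sums over $t$ run over active tests unless stated otherwise.

**Lemma 4.** *If $|\varphi_t|\le M=(\ln n)^{O(1)}$ for all $t$, then $\sum_tg_t^{-\gamma}\varphi_t(\mathcal K\cap P_t')$ is w.h.p. within $o(k)$ of its mean.*

*Proof.* Changing one light item's status changes the sum by at most $2M\ln^4n$. By the Efron–Stein inequality, the variance is at most $np(2M\ln^4n)^2=o(k^2)$. □

Apply (1) to the empirical measure of the numbers $\lambda_t^\circ$. By Lemma 3 and $T\le(1-\varepsilon)T^*$, at least one of the following holds:
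$$\kappa\sum_tI(\lambda_t)\le(1-\varepsilon)k\ln(1/p),\tag{8}$$
$$\kappa\sum_t\tilde J(\lambda_t)\le(1-\varepsilon)\vartheta k\ln n.\tag{9}$$
Both hold if there are no active tests. We show that each forces failure. We will use Le Cam's bound $d_{\rm TV}(\mathrm{Bin}(g,p),\mathrm{Poi}(gp))\le gp^2$.

#### C.4.3 FAILURE UNDER (8)

Define a product law $Q=\bigotimes_{t=1}^T\mathrm{Bern}(q_t)$ that depends on $\mathcal K$ only through $\mathcal K\cap\mathcal H$. Write $b_t=|P_t\cap\mathcal K\cap\mathcal H|$.

- For an active test, let $q_t=f(b_t+v_t,g_t)$, where $v_t^\alpha=\mathbb E[\mathrm{Poi}(\lambda_t)^\alpha]$. Note that $v_t\le\lambda_t$ and $v_t^\alpha\ge p/2$.
- For a huge test, let $q_t=f(pg_t,g_t)$.
- Any other test contains only heavy items. Let $q_t$ be its true positive probability.

Put $\imath=\ln(\Pr(Y\mid\mathcal K)/Q(Y))$. On $\mathcal E$, (3) shows that each huge test contributes $o(\kappa)$ to $\mathbb E[\imath\mid\mathcal K]$.

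For active tests we use
$$d((b+\ell)^\alpha,(b+v)^\alpha)\le d(\ell^\alpha,v^\alpha)\qquad(b\ge0).$$
In the Gaussian case this follows from concavity of $x^\alpha$. In the Poisson case the left side is $\int_v^\ell((b+\ell)^\alpha-(b+z)^\alpha)\frac{\alpha\,dz}{b+z}$. Its integrand has constant sign and decreases in absolute value as $b$ grows.

Consequently, on $\mathcal E$,
$$\mathbb E[\imath\mid\mathcal K]\le(1+o(1))\kappa_0\sum_tg_t^{-\gamma}d\big((L_t')^\alpha,v_t^\alpha\big)\mathbf 1\{L_t'\le r_n\}+o(k\ln n).$$
The truncated values of $d$ are at most $(\ln n)^{O(1)}$. By (7) and Le Cam's bound, each summand, including $\kappa_0$, has mean at most
$$\kappa I(\lambda_t)+\kappa p\lambda_t^{1-\gamma}(\ln n)^{O(1)}.$$
Lemma 4 and (8) now show that w.h.p. $\mathbb E[\imath\mid\mathcal K]\le(1-\varepsilon+o(1))k\ln(1/p)$.

For the variance, use
$$z\ln^2z\le(2+\ln_+z)(z\ln z-z+1).$$
For $z\le1$ this is $e^y\ge1+y+y^2/2$ with $y=-\ln z$. For $z\ge1$ it is $(2+y)e^{-y}\ge2-y$ with $y=\ln z$. On $\mathcal E$, active and huge tests have $q_t,1-q_t\ge n^{-O(1)}$. Applying the inequality to each test's likelihood ratio gives $\operatorname{Var}(\imath\mid\mathcal K)=O(\ln n)\,\mathbb E[\imath\mid\mathcal K]$. By Chebyshev's inequality, w.h.p.
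$$\imath\le u:=(1-\varepsilon/2)k\ln(1/p)\qquad\text{and}\qquad|\mathcal K\setminus\mathcal H|\ge m:=(1-\varepsilon/4)k.$$

Fix $\mathcal K\cap\mathcal H$. Each pair $(\mathcal K\setminus\mathcal H,y)$ satisfying these two inequalities has probability at most $p^me^uQ(y)$. For each $y$, the decoder is correct for at most one such pair. The success probability is therefore at most $o(1)+p^me^u=o(1)$.

#### C.4.4 FAILURE UNDER (9)

For a light item $j$ define
$$\Theta_j=\kappa_0\sum_{t:\,j\in P_t}g_t^{-\gamma}\,\omega_{\lambda_t}\big(1+|(\mathcal K\cap P_t')\setminus\{j\}|\big),\qquad\bar\Theta_j=\mathbb E\Theta_j.$$
The variable $\Theta_j$ is independent of the status of $j$. The law of $|(\mathcal K\cap P_t')\setminus\{j\}|$ is within $p\lambda_t+p$ of $\mathrm{Poi}(\lambda_t)$ in total variation. Hence (7) and (9) give
$$p\sum_{j\notin\mathcal H}\bar\Theta_j\le\kappa\sum_t\tilde J(\lambda_t)+o(k)\le(1-\varepsilon+o(1))\vartheta k\ln n.$$
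By Markov's inequality, the deterministic set $\mathcal G$ of light items with $\bar\Theta_j\le(1-\varepsilon/2)\vartheta\ln n$ has size at least $\varepsilon n/3$.

On $\mathcal E$,
$$\sum_{j\in\mathcal G\cap\mathcal K}\Theta_j=\kappa_0\sum_tg_t^{-\gamma}|P_t'\cap\mathcal G\cap\mathcal K|\,\omega_{\lambda_t}(L_t')\mathbf 1\{L_t'\le r_n\}.$$
The right side has mean at most $p|\mathcal G|(1-\varepsilon/2)\vartheta\ln n$, and Lemma 4 applies to it. Also $|\mathcal G\cap\mathcal K|=(1+o(1))p|\mathcal G|$ w.h.p. Averaging over $\mathcal G\cap\mathcal K$, we find that w.h.p. at least $\varepsilon^2k/13$ light defectives satisfy
$$\Theta_j,\ \bar\Theta_j\le\Theta^*:=(1-\varepsilon/4)\vartheta\ln n.$$

We show that each such $j$ is $(\varepsilon/5)$-weak on $\mathcal E$. It lies in no tiny test, and all its non-huge tests are active. Since $L_t\ge L_t'$ and the weights are nonincreasing,
$$\kappa_0\sum_{t:\,j\in P_t}g_t^{-\gamma}\omega_{\lambda_t}(L_t)\le\Theta^*.\tag{10}$$

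In the Gaussian case, (4) and (10) give $\psi_j(s)\le(1+o(1))s(1-s)\Theta^*$. This suffices, because Cauchy–Schwarz gives
$$\frac{\chi(s)}{s(1-s)}=\frac\theta s+\frac1{1-s}\ge(1+\sqrt\theta)^2=\vartheta.\tag{11}$$

In the Poisson case, split the left side of (10) as $A_1+A_2$, according to whether $L_t=1$ or $L_t\ge2$. Tests with $L_t\ge2$ and $\lambda_t\le\lambda_0$ have weight zero there, so we bound them through $\bar\Theta_j$. A test with $\lambda_t\le\lambda_0$ contains no light defective other than $j$ with probability at least $(1-o(1))e^{-\lambda_0}$. Thus
$$\frac{\alpha^2}2\kappa_0\sum_{t:\,j\in P_t,\ \lambda_t\le\lambda_0}g_t^{-\gamma}\le(1+o(1))\bar\Theta_j.$$
Combining this with (4),
$$\begin{aligned}\psi_j(s)&\le(1+o(1))\big[(1-s)A_1+3s(1-s)A_2+s(1-s)\bar\Theta_j\big]\\&\le(1+o(1))\Theta^*\max\{1-s^2,\ 4s(1-s)\}\\&\le(1+o(1))\Theta^*.\end{aligned}$$
Since $\vartheta=\theta\le\chi(s)$, the item is weak. Proposition 1 completes the proof of Theorem 1a. □

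### C.5 THEOREM 3 LOWER BOUND

Put $q=p^\alpha$, which is at most $1/2$ for large $n$. We have $D(u\|q)\le u\ln_+(u/q)+2q$ and $x\ln_+x\le\frac\alpha{1-\alpha}x^{1/\alpha}$. Therefore
$$D(f(\rho)\|q)\le q\Big(2+\frac\alpha{1-\alpha}M^{1/\alpha}\frac\rho p\Big).$$
Every pool has expected density $p$. Comparing with independent $\mathrm{Bern}(q)$ outcomes, the mutual information between $\mathcal K$ and $Y$ is at most $Tq(2+\frac\alpha{1-\alpha}M^{1/\alpha})$.

Let $X$ be minus the logarithm of the prior probability of $\mathcal K$. It has mean $H(\mathcal K)\ge k\ln(n/k)$ and standard deviation $O(\sqrt k\ln n)$. Conditioning on whether an error occurs gives
$$H(\mathcal K\mid Y)\le\ln2+\mathbb E[X\mathbf 1\{\hat{\mathcal K}\ne\mathcal K\}]\le\varepsilon H(\mathcal K)+O(\sqrt k\ln n).$$
So the mutual information is at least $(1-\varepsilon-o(1))k\ln(n/k)$. □

## D ANALYSIS OF UPPER BOUNDS

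### D.1 PREREQUISITES

In Sections D.1 and D.2 we have $\gamma<1$. With $N_\tau\sim\mathrm{Poi}((1-\tau)\lambda)$, define
$$G_\lambda(\tau)=\lambda\,\mathbb E\,d\big(h_{\lambda,\tau}(N_\tau+1),h_{\lambda,\tau}(N_\tau)\big).$$
This function is positive and continuous on $(0,1]$. The next lemma is the standard interpolation identity for Poisson $\Phi$-entropies (Wu, 2000; Chafaï, 2006).

**Lemma 5.** *We have $\int_0^1G_\lambda(\tau)\,d\tau=I(\lambda)$. Hence $\liminf_{w\to\infty}\frac1w\sum_{r=1}^wG_\lambda(r/w)\ge I(\lambda)$.*

*Proof.* Write $h=h_{\lambda,\tau}$, $N=N_\tau$ and $\phi(\tau)=\mathbb E\Phi(h(N))$. The function $\phi$ is continuous on $[0,1]$, and $\phi(0)-\phi(1)=I(\lambda)$. On $(0,1)$ we may differentiate termwise, because $h$ grows polynomially in $m$ and is bounded below locally uniformly in $\tau$. Using $\partial_\tau h(m)=\lambda(h(m+1)-h(m))$,
$$\phi'(\tau)=\lambda\mathbb E\big[\Phi'(h(N))(h(N+1)-h(N))-\Phi(h(N+1))+\Phi(h(N))\big]=-G_\lambda(\tau).$$
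The second assertion follows from Fatou's lemma. □

From now on, condition on a set $\mathcal K$ with $|\mathcal K\cap V_b|=(1+o(1))k/B$ for every $b$. This holds w.h.p. The pairs $(P_t,Y_t)$ of Algorithm 2 are then independent. We record three facts.

*Bounded weights.* All weights in Algorithm 2 are bounded. Indeed,
$$0\le h(m+1)-h(m)\le\lambda^{-\beta}(m+1)^{\alpha-1},\qquad h(m+1)=O((m+1)^\alpha).$$
In the Poisson case we also use $h(m)\ge h(0)>0$ for $\tau>0$. In the Gaussian case we use $2\alpha<1$.

*Pool moments.* There is $q=O(1/k)$ such that any $j$ given items lie in $P_t$ with probability at most $q^j$. The same holds for further items after conditioning on one or two items being in $P_t$. Expanding a product gives, under any such conditioning,
$$\mathbb Ez^{|P_t\cap A|}\le z^2e^{q(z-1)|A|}\qquad(z\ge1,\ A\subseteq[n]).\tag{12}$$

*Outcome moments.* Regularity gives $0\le F(x)-f_0=O(x)$ on $[0,1]$. Hence, for large $n$,
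$$|U_t|\le1,\qquad|\mathbb E[U_t\mid P_t]|+\mathbb E[U_t^2\mid P_t]=O(\kappa(1+L_t)).\tag{13}$$

Put $\Psi(u,x)=x(e^u-1)$ in the Poisson case and $\Psi(u,x)=ux+u^2/2$ in the Gaussian case.

In either phase, the tests available to an item $i$ fall into finitely many classes, determined by their window and parameter $\lambda$. Each class has weights $u,v$. Its reference set covers a fraction $1-\tau+o(1)$ of the window, with $\tau=0$ in Phase 2. The expected number of its tests containing $i$ is $(\nu+o(1))\ln n/\kappa$. Here $\nu=c_0$ for the seed class and $\nu=c\mu(\lambda)\lambda/w$ otherwise.

**Lemma 6.** *Let $e_i=\mathbf 1\{i\in\mathcal K\}$. For fixed real $z$, uniformly in $i$,*
$$\frac{\ln\mathbb Ee^{zS_i(\mathcal K)}}{\ln n}=\sum_{\rm classes}\nu\,\mathbb E\big[\Psi(zu(N_\tau),h_{\lambda,\tau}(N_\tau+e_i))-zv(N_\tau)\big]+o(1).$$

*Proof.* For bounded numbers $u,v$ and a test with parameter $\lambda$,
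$$\mathbb E[e^{uU_t-\kappa v}-1\mid L_t=\ell]=\kappa\big(\Psi(u,\ell^\alpha/\lambda^\beta)-v+\epsilon_n(\ell)\big).$$
Here $\epsilon_n(\ell)\to0$ for fixed $\ell$, and $\epsilon_n(\ell)=O(1+\ell)$, both uniformly in $u,v$. In the Poisson case this is the Bernoulli moment generating function. In the Gaussian case it is a second-order expansion, using $U_t=O(\sqrt\kappa)$ and, for fixed $\ell$, the conditional moments $\kappa(\ell^\alpha/\lambda^\beta+o(1))$ and $\kappa(1+o(1))$.

Given $i\in P_t$, consider the numbers of other defectives of the pool inside and outside the reference set. They are multivariate hypergeometric and converge to independent $\mathrm{Poi}((1-\tau)\lambda)$ and $\mathrm{Poi}(\tau\lambda)$ variables. They are uniformly integrable by (12). Since $\Psi$ is affine in $x$, averaging over the second count produces $h_{\lambda,\tau}$.

Finally, multiply over the independent tests. Each factor is $1+O(\kappa/k)$, so taking logarithms gives the formula. □

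### D.2 THEOREM 1 UPPER BOUND

The estimate $Z$ depends on the outcomes that are used to score it. The following lemma handles this by covering all nearby estimates at once.

**Lemma 7.** *Fix $\delta>0$ and the scores of either phase. There is $\eta>0$ such that, w.h.p., every $Z$ with $|Z\triangle\mathcal K|\le\eta k$ satisfies*
$$\big|\{i:|S_i(Z)-S_i(\mathcal K)|>\delta\ln n\}\big|\le\tfrac12|Z\triangle\mathcal K|.$$

*Proof.* The case $Z=\mathcal K$ is trivial. Fix $Z$ with $1\le m=|Z\triangle\mathcal K|\le k$, a set $A$ of $\lfloor m/2\rfloor+1\le m$ items, and signs $\varsigma_i$ for $i\in A$. Write
$$X=\sum_{i\in A}\varsigma_i(S_i(Z)-S_i(\mathcal K))=\sum_tX_t.$$
The $X_t$ are independent. Each has the form $uU_t-\kappa v$, where $u,v$ are determined by $P_t$ and are $O(|P_t\cap A|)$. Moreover, $X_t=0$ unless $P_t$ contains two distinct items $i\in A$ and $i'\in Z\triangle\mathcal K$.

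Put $z=10/\delta$. By (13) and $e^y\le1+y+y^2e^{|y|}$, there is a constant $M>1$ such that
$$\mathbb E[e^{zX_t}\mid P_t]\le1+\kappa M^{|P_t\cap(A\cup\mathcal K)|}\sum_{\substack{i\in A,\ i'\in Z\triangle\mathcal K\\ i\ne i'}}\mathbf 1\{i,i'\in P_t\}.$$
Since $|A\cup\mathcal K|=O(k)$, (12) gives $\mathbb Ee^{zX_t}\le1+O(\kappa m^2/k^2)$. As $T\kappa=O(k\ln n)$,
$$\mathbb Ee^{zX}\le\exp(O(m^2\ln n/k))\le n^m$$
whenever $m\le\eta k$, for a small enough constant $\eta$. Hence $\Pr(X>\frac12m\delta\ln n)\le n^{-4m}$.

A violation of the lemma produces this event for some $Z$, $A$ and signs. For each $m$ there are at most $n^m(2n)^m\le n^{3m}$ choices. The union bound gives $\sum_{m\ge1}n^{-m}=o(1)$. □

*Proof of Theorem 1b.* **Parameters.** Put $c=(1+\varepsilon/2)c^*$. By (1), choose $\mu$ with $c\int I\,d\mu>1-\theta$ and $\bar J:=c\int J\,d\mu>\vartheta$. By Lemma 5, choose $w$, and then $c_0$, so that
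$$\frac cw\sum_{r=1}^w\int G_\lambda(r/w)\,d\mu(\lambda)>1-\theta,\qquad c_0G_1(1)>1-\theta.\tag{14}$$
Choose $B\ge2w$ with $c_0w/B<\varepsilon c^*/4$. Then $T\le(1+\varepsilon)T^*$ for large $n$. Take $\delta>0$ so that both left sides in (14) exceed $1-\theta+4\delta$, and small enough for the Phase 2 estimates below.

**Phase 1.** In the notation of Definition 5, the likelihood weights satisfy
$$\Psi(u,y)=v,\qquad ux-v=d(x,y).$$

For a non-defective item, the first identity and Lemma 6 give $\mathbb Ee^{S_i(\mathcal K)}=n^{o(1)}$. The expected number of non-defectives with $S_i(\mathcal K)>(1-\theta+\delta)\ln n$ is thus at most $kn^{-\delta+o(1)}$.

For a defective item, the limit in Lemma 6 vanishes at $z=0$. By the second identity, its derivative there is the relevant left side of (14). A Chernoff bound with a small fixed $z<0$ gives $\Pr(S_i(\mathcal K)\le(1-\theta+3\delta)\ln n)=o(1)$.

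So w.h.p. all but $o(k)$ of the scores $S_i(\mathcal K)$ lie on the correct side of the threshold with margin $\delta\ln n$.

Let $E_b$ count the errors in $V_1\cup\dots\cup V_b$. Scores in $V_b$ depend on $Z$ only through earlier blocks. We may therefore apply Lemma 7 to the set that agrees with the estimate on those blocks and with $\mathcal K$ elsewhere. Inductively, $E_b\le\frac32E_{b-1}+o(k)$. Since $B$ is constant, Phase 1 ends with $o(k)$ errors.

**Phase 2.** We show that w.h.p. every score $S_i(\mathcal K)$ now has margin $\delta\ln n$.

In the Poisson case a pool without defectives is negative, so every non-defective has score zero. For a defective and $z>0$, Lemma 6 gives
$$\Pr(S_i(\mathcal K)\le3\delta\ln n)\le n^{3z\delta-(1-e^{-z})\bar J+o(1)}.$$
Since $\bar J>\theta$, this is $o(1/k)$ if $z$ is chosen large and then $\delta$ small.

In the Gaussian case let $s=\sqrt\theta/(1+\sqrt\theta)$, which gives equality in (11). Apply Lemma 6 with $z=-s$ for defectives and $z=1-s$ for non-defectives. Both choices give
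$$\mathbb Ee^{zS_i(\mathcal K)}=n^{-s(1-s)\bar J+o(1)}.$$
Consider defectives scoring at most $(1-\theta+\delta)\ln n$ and non-defectives scoring at least $(1-\theta-\delta)\ln n$. By Markov's inequality their expected number is at most
$$n^{\chi(s)+\delta-s(1-s)\bar J+o(1)}=n^{\delta-s(1-s)(\bar J-\vartheta)+o(1)},$$
which is $o(1)$ for small $\delta$.

By Lemma 7, each round now at least halves the number of errors. None remain after $\lceil\log_2n\rceil$ rounds. Each block or round costs $O(\sum_tg_t)=O(Tn/k)$ operations, which gives the stated complexity. □

### D.3 THEOREM 2 UPPER BOUND

If $F(0)=0$ and $F(1)=1$, test each item once.

Otherwise, use Algorithm 1. By (2), we can fix $g$ and $s$ so that $\Delta=\lceil(1+\varepsilon/2)g\ln n/\Gamma\rceil$ satisfies
$$\Delta C_s(1,g)\ge(1+\varepsilon/4)\chi(s)\ln n.\tag{15}$$
The algorithm uses at most $(1+\varepsilon)T^*$ tests for large $n$. The $O(1)$ set-aside items are classified correctly w.h.p. by the law of large numbers.

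Condition on a set $\mathcal K$ of size at most $2k$, and let $b=\lceil2/(1-\theta)\rceil$. In each partition, a given item shares its pool with another defective with probability at most $3gp$. This happens at least $b$ times with probability at most $(3gp\Delta)^b=o(1/n)$. So we may condition on a design in which every item has fewer than $b$ such tests. Put $u=f(1,g)>f_0$.

In the Poisson case take $m_0=b$. No non-defective is accepted. Since $u<1$, (15) bounds the probability of missing a given defective by
$$\Delta^b(1-u)^{\Delta-b}\le k^{-1-\varepsilon/4+o(1)}.$$

In the Gaussian case let $Q_1=\mathrm{Bin}(\Delta,u)$ and $Q_0=\mathrm{Bin}(\Delta,f_0)$. Their likelihood ratio is monotone, so we can choose $m_0$ such that $kQ_1(m)\ge nQ_0(m)$ exactly when $m_0\le m\le\Delta$. By (15),
$$kQ_1(m<m_0)+nQ_0(m\ge m_0)=\sum_m\min(kQ_1(m),nQ_0(m))\le n^{\chi(s)}e^{-\Delta C_s(1,g)}=o(1).$$
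Other defectives can only increase a defective item's count stochastically. For a non-defective they alter the law of fewer than $b$ outcomes. This multiplies its error probability by at most the constant $\min(f_0,1-f_0)^{-b}$.

In both cases a union bound proves exact recovery w.h.p. Counting the positive tests of all items takes $O(gT)=O(T)$ operations. □
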